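# A First-Moment Proof of the Guarantees of the Behavioral Shift Auditing Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Richter, He, Minervini and Kusner (2025) audit a language model by betting on its behavior scores. Their main theorem says that the resulting sequential test has level $\alpha$, and has power one if the learner's expected log-growth in round $t$ is eventually at least of order $\sqrt{\log(t)/t}$. We give a short, self-contained proof in which both guarantees come from one identity for stopped sums. It uses no concentration inequality, variance bound, law of large numbers or martingale convergence theorem. It also proves more: the test detects a change whenever the expected log-growth sums to infinity. No summable rate suffices.

## 1 Introduction

A deployed language model may stop behaving like the version that was evaluated. Richter et al. (2025) detect such shifts by letting a neural network bet on the differences between two models, and raising an alarm once its wealth reaches $1/\alpha$. Their main theorem makes two promises. (1) *Validity:* if the shift is within a tolerance $\epsilon$, an alarm has probability at most $\alpha$. (2) *Consistency:* if the shift is larger and the network learns well enough, an alarm has probability one.

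Validity is a standard stopping argument. The existing proof of consistency is much longer, because it must show that the drift of the log-wealth outruns its random fluctuations. Do these fluctuations need to be estimated at all?

In this paper, we show that they do not. Up to and including the alarm, the wealth is bounded above by a constant. Stopped log-wealth and stopped drift have the same expectation, so the test cannot collect infinite drift without raising the alarm. The identity behind this step is the one that already proves validity. We state the results in Section 4 and examine their limits in Section 5. The entire proof is in Appendix A.

## 2 Related Work

**Consistency of learned betting tests.** The closest work is Richter et al. (2025) and the deep anytime-valid test of Pandeva et al. (2024), which they extend. Both prove consistency with an Azuma–Hoeffding bound followed by a comparison of Cesàro means. For related tests, Pandeva et al. (2022) and Ramdas (2026, Proposition C.2) use martingale strong laws. These control the log-wealth on the scale $t$, whereas the drift here may be $o(t)$. Forré (2026) obtains finite-horizon Type II error bounds by a Chernoff argument, given a deterministic lower bound on the cumulative drift. Each of these arguments bounds fluctuations.

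**Stopping arguments.** Our tools are classical. Lemma 1 is the conditional form of Wald's identity (Wald, 1944), or equivalently optional stopping at a bounded time (Doob, 1953). Applying it to log-wealth is the usual way to study mean rejection times. Our validity argument is the standard proof of Ville's inequality (Ville, 1939). Stopping at a barrier with bounded overshoot, and stopping just before a predictable process crosses a level, are familiar from martingale convergence theory (Shiryaev, 1996, Chapter VII, §5; Durrett, 2019, §4.3). We claim no new martingale theory. Our contribution is to use these devices to replace the existing consistency proof and to weaken its hypothesis.

## 3 Preliminaries

**Testing by betting.** Let $(\mathcal F_t)_{t\ge0}$ be a filtration and fix $\alpha\in(0,1)$. In round $t$, a bettor's wealth is multiplied by a positive, $\mathcal F_t$-measurable *betting score* $S_t$. The *wealth process* and the *rejection time* are

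$$
W_0=1,\qquad W_t=W_{t-1}S_t,\qquad \gamma=\inf\{t\ge1: W_t\ge1/\alpha\},
$$

with $\inf\emptyset=\infty$. The processes are defined for all $t$, including after rejection.

**Cumulative drift.** In our setting $\log S_t$ is bounded, so we can define

$$
G_0=0,\qquad G_t=\sum_{s=1}^t\mathbb E[\log S_s\mid\mathcal F_{s-1}].
$$

Note that $G_t$ is $\mathcal F_{t-1}$-measurable: it is known before round $t$ is played.

## 4 Guarantees for Detecting Behavior Changes

### 4.1 Auditing Test

We recall the test of Richter et al. (2025). Let $X,Y\in[0,1]$ be the behavior scores of the baseline model and the audited model on a random prompt. The two scores may be dependent. Round $t$ supplies $b$ independent copies $(X_{t,i},Y_{t,i})_{i=1}^b$ of $(X,Y)$, and this batch is independent of $\mathcal F_{t-1}$. Here $\mathcal F_t$ records the first $t$ batches and any randomness used to train on them.

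Before round $t$, a learning algorithm selects a function $\phi_{t-1}$ from a class $\Phi$. Formally, $\phi_{t-1}(s)$ is jointly measurable with respect to $\mathcal F_{t-1}$ and $s\in[0,1]$. For a tolerance $\epsilon\ge0$, the betting score is

$$
S_t=\prod_{i=1}^b\frac{1+\phi_{t-1}(X_{t,i})-\phi_{t-1}(Y_{t,i})}{e^{\epsilon}}.
$$

**Assumption 1** (Pandeva et al., 2024). There is a $q\in(0,1/2)$ with $|\phi|\le q$ for every $\phi\in\Phi$, and $\Phi$ is closed under multiplication by scalars in $[-1,1]$.

We use only the bound on $|\phi|$, which gives

$$
0<\big((1-2q)e^{-\epsilon}\big)^b\le S_t\le2^b. \tag{1}
$$

**Definition 1** (Neural Net Distance; Richter et al., 2025). Let $m(\phi)=\mathbb E[\phi(X)-\phi(Y)]$. The distance between the two behavior distributions is $\mathcal D_\Phi=\sup_{\phi\in\Phi}m(\phi)$.

The hypotheses are

$$
\mathbf H_0:\ \mathcal D_\Phi\le\epsilon\qquad\text{vs.}\qquad\mathbf H_1:\ \mathcal D_\Phi>\epsilon.
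$$

### 4.2 Validity and Consistency

The learner's expected log-growth per sample in round $t$ is

$$
g_t=\mathbb E\left[\log\frac{1+\phi_{t-1}(X_{t,1})-\phi_{t-1}(Y_{t,1})}{e^\epsilon}\;\middle|\;\mathcal F_{t-1}\right],
$$

so that $G_t=b(g_1+\dots+g_t)$. The following is the main theorem of Richter et al. Their indexing conventions are discussed in Appendix B.1.

**Proposition 1** (Richter et al., 2025, Proposition 1). *Suppose that, for a constant $c>0$ and every distribution in $\mathbf H_1$, the learning algorithm satisfies*

$$
\liminf_{t\to\infty}\frac{g_t}{3c\sqrt{\log(t)/t}}\ge1\quad\text{almost surely}. \tag{2}
$$

*Then $\mathbb P(\gamma<\infty)\le\alpha$ under $\mathbf H_0$, and $\mathbb P(\gamma<\infty)=1$ under $\mathbf H_1$.*

We prove a stronger statement, which involves no rate and treats one distribution at a time.

**Proposition 2** (Divergent Drift Forces Detection). *Under Assumption 1, for any law of $(X,Y)$ and any learning algorithm:*

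*(a) if $\mathcal D_\Phi\le e^\epsilon-1$, then $\mathbb P(\gamma<\infty)\le\alpha$;*

*(b) $\mathbb P(\gamma=\infty\text{ and }G_t\to+\infty)=0$.*

Both propositions are proved in Appendix A.

## 5 Examples

Two examples show the limits of these guarantees. Neither is needed for the proof. In both, $b=1$ and $\Phi=\{s\mapsto\lambda s:|\lambda|\le q\}$.

### 5.1 Exact Test, $\epsilon=0$

Let $a_t\ge0$ be deterministic. If $\sum_t a_t=\infty$, Proposition 2(b) guarantees detection whenever, almost surely, $g_t\ge a_t$ for all large $t$. No summable sequence has this property.

To see this, take $X\equiv1$ and $Y\equiv0$, so that $\mathcal D_\Phi=q>0$. Given $\sum_t a_t<\infty$, choose $N$ with

$$
\sum_{t>N}a_t<\min\{\log(1+q),\ \log(1/\alpha)\}.
$$

Let the learner use slope $0$ in rounds $t\le N$ and slope $e^{a_t}-1\le q$ in rounds $t>N$. Then $g_t=\log S_t=a_t$ for all $t>N$, yet the wealth never reaches $1/\alpha$.

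### 5.2 Tolerance Test, $\epsilon>0$

Let $0<\epsilon<q$. Take $Y\equiv0$ and $X\sim\mathrm{Bernoulli}(p)$, where $qp=\min\{q,e^\epsilon-1\}$. Then $\epsilon<\mathcal D_\Phi\le e^\epsilon-1$. This distribution lies in $\mathbf H_1$, but Jensen's inequality gives, for every $\phi\in\Phi$,

$$
\mathbb E\left[\log\frac{1+\phi(X)-\phi(Y)}{e^\epsilon}\right]\le\log(1+\mathcal D_\Phi)-\epsilon\le0.
$$

So no learner satisfies (2) here, and by Proposition 2(a) the detection probability is at most $\alpha$. In particular, the equivalence between $\mathcal D_\Phi>\epsilon$ and positive optimal log-growth, stated in Richter et al. (2025, Proposition 2), can fail when $\epsilon>0$. We do not use it.

Their main theorem remains true, but its hypothesis may be impossible to meet on all of $\mathbf H_1$. Our Proposition 2(b) still gives power one at each alternative where (2) holds.

## 6 Discussion

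Validity and consistency of the auditing test follow from the same identity, applied once to the wealth and once to its logarithm. The consistency argument uses only that $\log S_t$ is integrable and bounded above by a constant. It therefore also covers vector-valued behavior scores, adaptively chosen prompts, and the test of Pandeva et al. (2024).

Like the original theorem, our result does not show that a particular training procedure achieves the required drift. It also gives no deadline for detection, since $G_t$ may diverge arbitrarily slowly.

## A Deferred Proofs

Write $\tau\wedge n=\min\{\tau,n\}$.

**Lemma 1** (Stopped Sums). *Let $U_1,U_2,\dots$ be integrable. Let $\tau$ take values in $\{0,1,\dots,\infty\}$, with $\{\tau\ge t\}\in\mathcal F_{t-1}$ for all $t\ge1$. Then for every $n$,*

$$
\mathbb E\sum_{t=1}^{\tau\wedge n}U_t=\mathbb E\sum_{t=1}^{\tau\wedge n}\mathbb E[U_t\mid\mathcal F_{t-1}].
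$$

*Proof.* By the definition of conditional expectation, $U_t$ and $\mathbb E[U_t\mid\mathcal F_{t-1}]$ have the same integral over $\{\tau\ge t\}$. Sum over $t=1,\dots,n$. ∎

**Proof of Proposition 2.** By (1), each $W_t$ and each $\log S_t$ is bounded, hence integrable.

(a) Given $\mathcal F_{t-1}$, the function $\phi_{t-1}$ is fixed and the $b$ positive factors of $S_t$ are independent. Hence

$$
\mathbb E[S_t\mid\mathcal F_{t-1}]=\left(\frac{1+m(\phi_{t-1})}{e^\epsilon}\right)^b\le1.
$$

Thus $U_t=W_t-W_{t-1}=W_{t-1}(S_t-1)$ has nonpositive conditional mean. Lemma 1 with $\tau=\gamma$ gives

$$
\alpha^{-1}\,\mathbb P(\gamma\le n)\le\mathbb E[W_{\gamma\wedge n}]\le1.
$$

Let $n\to\infty$.

(b) For an integer $k\ge1$, stop at rejection or just before the cumulative drift falls below $-k$:

$$
\tau_k=\inf\{t\ge0:\ W_t\ge1/\alpha\ \text{ or }\ G_{t+1}<-k\}.
$$

The event $\{\tau_k\ge t\}$ depends only on $W_0,\dots,W_{t-1}$ and $G_1,\dots,G_t$, so it lies in $\mathcal F_{t-1}$. For $1\le t\le\tau_k$ we have $G_t\ge-k$ and $W_t=W_{t-1}S_t\le2^b/\alpha$. Both bounds also hold at $t=0$. Lemma 1 with $U_t=\log S_t$ now gives

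$$
\mathbb E[G_{\tau_k\wedge n}]=\mathbb E[\log W_{\tau_k\wedge n}]\le\log(2^b/\alpha)\qquad\text{for all }n.
$$

Since $G_{\tau_k\wedge n}\ge-k$, Fatou's lemma shows that $\liminf_n G_{\tau_k\wedge n}<\infty$ almost surely. Therefore

$$
\mathbb P(\tau_k=\infty\text{ and }G_t\to+\infty)=0.
$$

A real sequence tending to $+\infty$ is bounded below. So every outcome with $\gamma=\infty$ and $G_t\to+\infty$ has $\tau_k=\infty$ for some $k$, and lies in one of these countably many null events. ∎

**Proof of Proposition 1.** Under $\mathbf H_0$ we have $\mathcal D_\Phi\le\epsilon\le e^\epsilon-1$, so (a) applies. Under $\mathbf H_1$, condition (2) implies that, almost surely, $g_t\ge c\sqrt{\log(t)/t}\ge c/t$ for all large $t$. The harmonic series diverges, so $G_t\to+\infty$ almost surely, and (b) gives $\mathbb P(\gamma=\infty)=0$. ∎

## B Further Discussion

### B.1 The Form of the Learning Condition

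The main text of Richter et al. writes $\phi_{\theta_t}$ for the network in (2) and conditions on $\mathcal F_{t-1}$. As in their proof, we take this to be the network that bets in round $t$, evaluated on data it has not seen.

Their appendix instead conditions on $\mathcal F_t$ and uses a fresh pair. This replaces $g_t$ by $g_{t+1}$ in (2), which does not affect the divergence of $G_t$, so our proof covers that version too. The appendix prints the inequality as "$\le1$", but the main statement and the proof both use a lower bound.

Their proof takes $c=\log\frac{1+2q}{1-2q}$. Ours works for every $c>0$.

### B.2 Comparison to Other Proofs

The proofs of Pandeva et al. (2024) and Richter et al. (2025) cite Ville's inequality for validity. For consistency, they center the log-wealth, bound its increments, and apply an exponential tail inequality. They then split on the resulting event and compare a Cesàro mean of the drift with $\sqrt{\log(t)/t}$. Appendix A needs none of these steps, and it includes the proof of the required case of Ville's inequality.

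Two other shortcuts are natural. One can replace the exponential inequality by Chebyshev's. This still needs a second-moment computation and a comparison of rates, on top of the stopping argument for validity, and it works only when $G_t$ outgrows $\sqrt t$.

Alternatively, one can deduce Proposition 2(b) from the fact that a martingale with bounded increments almost surely either converges to a finite limit or is unbounded in both directions (Durrett, 2019, §4.3), applied to $\log W_t-G_t$. That fact is itself proved by stopping at a barrier and then invoking the martingale convergence theorem. The direct proof above needs only the definition of conditional expectation and Fatou's lemma.
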